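\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}[section]
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\goesd}{\stackrel{\rm d}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\refmark}{\par\smallskip\noindent\hangindent=25pt\hangafter=1 }

\begin{document}

\begin{center}
{\Large\bf Quantile correlation coefficient: Gaussian approximation\\[1mm] and confidence bands from the center to the tails}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} The quantile correlation coefficient of Choi and Shin is the geometric mean of two quantile regression slopes. It is meant to measure tail dependence, but its limit theory is confined to fixed quantile levels. For iid samples we approximate the two slope curves, and through them the quantile correlation curve, by Gaussian processes simultaneously over all levels $k/n\le\tau\le1-k/n$. The error is a negative power of $k$ with a constant free of $n$. Thus $k$ may tend to infinity arbitrarily slowly, and we show that it cannot stay bounded. The result covers all log-concave laws and all finite mixtures of $t$ laws with finite variance. It needs no linear conditional quantiles, bounded regressors or extreme value conditions. We construct simultaneous confidence bands on the same range without density estimation. We also give a necessary and sufficient condition for asymptotic normality, which fails at zero quantile correlation. One of the bands remains valid there.

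\section{Introduction}

A single correlation coefficient cannot tell whether two variables are more closely related in their tails than at the center. Several measures indexed by a quantile level address this question: the quantile correlation of Li et al.\ (2015), the cross-quantilogram of Han et al.\ (2016) and, in finance, CoVaR of Adrian and Brunnermeier (2016). We study the coefficient $\rho_\tau$ of Choi and Shin (2018), hereafter CS, which is the signed geometric mean of the $\tau$-quantile regression slopes of $Y$ on $X$ and of $X$ on $Y$. Their main result, Theorem 4.3 of the arXiv version whose numbering we follow, asserts that
\begin{equation}\label{cs}
\sqrt n(\hat\rho_\tau-\rho_\tau)\goesd N(0,V(\rho_\tau))\quad\text{for a fixed }\tau\in(0,1).
\end{equation}
Applications ask for more. One plots the whole curve $\tau\mapsto\hat\rho_\tau$, as CS do for $\tau=0.01,\dots,0.99$, and draws conclusions from its two ends, where few observations lie beyond the fitted lines.

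For central levels, regression quantile curves have been studied by many authors. Angrist et al.\ (2006) proved weak convergence on $[\epsilon,1-\epsilon]$ without assuming linear conditional quantiles. Portnoy (2012) obtained a strong approximation of nearly root-$n$ order on $[\epsilon,1-\epsilon]$ for linear quantiles and bounded regressors. He listed unbounded regressors and $\epsilon\to0$ as extensions still to be developed.

For levels approaching 0 or 1, the results known to us assume a linear quantile model: Gutenbrunner et al.\ (1993) for expanding ranges of levels with iid errors; Chernozhukov (2005) for finitely many intermediate levels, with compactly supported regressors and a domain of attraction condition; Wang et al.\ (2026) for a range of intermediate levels with heavy-tailed responses; and Zhang et al.\ (2026) for tail dependent time series. These settings do not suit $\rho_\tau$. Each variable serves as a regressor, so the regressors are as heavy-tailed as the responses. Linearity already fails for the bivariate $t$ law.

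We therefore develop an approximation that needs none of these assumptions. With probability at least $1-Ck^{-a}$, the standardized estimators are within $C\{n\tau(1-\tau)\}^{-a}$ of Gaussian processes at every $\tau\in[k/n,1-k/n]$. This is a regression counterpart of the weighted approximation of sample quantiles by Cs\"org\H{o} et al.\ (1986). The range of levels is the largest possible. The main step is geometric: for a large class of laws, the two normal equations force the density near the regression line to have uniformly bounded shape after rescaling, at every level.

The approximation gives simultaneous confidence bands by half-sampling. It also shows exactly when (\ref{cs}) extends to moving levels, and that (\ref{cs}) is false for independent normal variables. Our results have two limitations. We treat iid samples only, and not the martingale difference case of CS. Also, our exponent $a$ is far below the one Portnoy (2012) obtains for central levels, and we make no claim that it is optimal.

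Section 2 discusses the coefficient and the class of laws. Section 3 describes the estimators and the bands. Section 4 states the main results, and Section 5 concludes. All proofs are in the Appendix.

\section{Quantile correlation coefficient}

Section 2.1 recalls the definition of $\rho_\tau$ and determines its range. Section 2.2 introduces the laws for which our results hold at all levels.

\subsection{Definition and properties}

Let $Z=(X,Y)$ have law $P$, density $f$ and finite first moments. Write $x^*=(1,x)'$, $l_\tau(e)=e(\tau-I(e<0))$ and $\kappa_\tau=\min(\tau,1-\tau)$. The two regressions have regressor and response $(W_1,R_1)=(X,Y)$ and $(W_2,R_2)=(Y,X)$. Let $\theta_j(\tau)$ minimize $El_\tau(R_j-\theta'W_j^*)$, let $\beta_j(\tau)$ be its slope, and put $e_{j\tau}=R_j-\theta_j(\tau)'W_j^*$. Thus $\beta_1,\beta_2$ are the $\beta_{2.1},\beta_{1.2}$ of CS. The expected loss is convex and differentiable, so its minimizers are characterized by the normal equations
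\begin{equation}\label{foc}
E[W_j^*(\tau-I(e_{j\tau}<0))]=0 .
\end{equation}
They are unique under Condition B1 below.

\begin{defn}
Let $\varrho(x,y)=\operatorname{sign}(x)\sqrt{\max(xy,0)}$. The $\tau$-quantile correlation coefficient is $\rho_\tau=\varrho(\beta_1(\tau),\beta_2(\tau))$.
\end{defn}

The function $\varrho$ is nondecreasing in each argument. CS truncate the product at zero only in the sample. The next theorem shows that this is also needed in the population.

\begin{thm}\label{range}
(i) We have $-1\le\rho_\tau\le(1-\kappa_\tau)/\kappa_\tau$, and neither bound can be improved.

(ii) For every $\tau\ne1/2$ there is a law with $\beta_1(\tau)\beta_2(\tau)<0$.
\end{thm}

The laws constructed in the proof are counterexamples to Theorems 2.2 and 2.5(ii) of CS. We use neither of those statements.

\subsection{A class of distributions}

\begin{defn}
Let $\nu>2$ and $A\ge1$. A law belongs to $\cP(\nu,A)$ if it has a density $f$ for which $\Lambda=f^{-1/(\nu+2)}$, with values in $(0,\infty]$, satisfies
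\begin{equation}\label{class}
\Lambda((1-t)z+t\tilde z)\le\Lambda(z)+At\{\Lambda(z)+\Lambda(\tilde z)\},\qquad z,\tilde z\in\mathbb R^2,\ 0<t<1 .
\end{equation}
\end{defn}

The class is preserved by nonsingular affine maps and by conditioning on a half-plane.

\begin{exam}\textbf{(Convex measures)}
If $\Lambda$ is convex, then (\ref{class}) holds with $A=1$. These laws were studied by Borell (1975). They include the bivariate $t$ laws with at least $\nu$ degrees of freedom. For every $\nu$ they include all log-concave densities, such as normal densities and uniform densities on convex sets.
\end{exam}

\begin{exam}\textbf{(Skewed and multimodal laws)}
If $\Lambda$ is Lipschitz and $\Lambda(z)\ge c(1+|z|)$, then (\ref{class}) holds for some $A$. This covers every $f$ that lies between two positive multiples of $(1+|z|)^{-\nu-2}$ and has $|\nabla\log f(z)|\le C/(1+|z|)$. Finite mixtures of bivariate $t$ laws are of this kind, with $\nu$ the smallest of their degrees of freedom. Lipschitz densities that are bounded away from zero on a compact convex support also satisfy (\ref{class}).
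\end{exam}

\section{Estimation}

Let $Z_1,\dots,Z_n$ be iid copies of $Z$. Let $\hat\beta_j(\tau)$ be the slope of a minimizer of $\sum_il_\tau(R_{ji}-\theta'W_{ji}^*)$. We take a measurable choice whose line passes through two observations, as in the simplex method. The sample quantile correlation is $\hat\rho_\tau=\varrho(\hat\beta_1(\tau),\hat\beta_2(\tau))$.

With $f_j$ the density of $(W_j,R_j)$, the influence function of the slope is
\[
\psi_{j\tau}=(0,1)M_{j\tau}^{-1}W_j^*(\tau-I(e_{j\tau}<0)),\qquad
M_{j\tau}=\int x^*x^{*\prime}f_j(x,\theta_j(\tau)'x^*)\,dx .
\]
Put $\sigma_j^2(\tau)=E\psi_{j\tau}^2$ and $\phi_{j\tau}=\psi_{j\tau}/\sigma_j(\tau)$. Let $(G_1,G_2)$ be a centered Gaussian process with
\[
E[G_j(\tau)G_l(\tilde\tau)]=E[\phi_{j\tau}\phi_{l\tilde\tau}].
\]
If $\rho_\tau\neq0$, the variance $V(\rho_\tau)$ of CS equals
\[
\sigma^2(\tau)=\frac{\rho_\tau^2}{4}E\Big[\frac{\psi_{1\tau}}{\beta_1(\tau)}+\frac{\psi_{2\tau}}{\beta_2(\tau)}\Big]^2 .
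\]
When it is positive we put $G=b_1G_1+b_2G_2$ with $b_j(\tau)=\rho_\tau\sigma_j(\tau)/\{2\beta_j(\tau)\sigma(\tau)\}$. Each $G(\tau)$ is standard normal. The standardized estimators and the relative standard error are
\[
T_j(\tau)=\frac{\sqrt n(\hat\beta_j(\tau)-\beta_j(\tau))}{\sigma_j(\tau)},\qquad
T(\tau)=\frac{\sqrt n(\hat\rho_\tau-\rho_\tau)}{\sigma(\tau)},\qquad
\lambda_\tau=\frac{\sigma(\tau)}{\sqrt n\,|\rho_\tau|}.
\]
We set $\lambda_\tau=\infty$ if $\rho_\tau=0$. For a set of levels $\cT\subset(0,1)$ and $k\ge1$, write
\[
k_\tau=n\kappa_\tau,\qquad \cT_k=\{\tau\in\cT:k_\tau\ge k\}.
\]
The main case is $\cT=(0,1)$, for which $\cT_k=[k/n,1-k/n]$.

We obtain standard errors by half-sampling. Let $w_i$ be iid, independent of the data, and equal to 0 or 2 with probability $1/2$ each. Pan and Zhou (2021) used such weights for quantile regression at a fixed level. Compute $\hat\beta_j^\circ(\tau)$ and $\hat\rho_\tau^\circ$ from the observations with $w_i=2$, and set them to zero if there are fewer than two.

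Let $se_j(\tau)$ and $se(\tau)$ be the conditional medians, given the data, of $|\hat\beta_j^\circ(\tau)-\hat\beta_j(\tau)|$ and $|\hat\rho_\tau^\circ-\hat\rho_\tau|$, each divided by the upper quartile of $N(0,1)$. Let $\hat c_\beta$ and $\hat c_\rho$ be the conditional $(1-\alpha)$-quantiles of
\[
\max_j\sup_{\tau\in\cT_k}\frac{|\hat\beta_j^\circ(\tau)-\hat\beta_j(\tau)|}{se_j(\tau)}
\qquad\text{and}\qquad
\sup_{\tau\in\cT_k}\frac{|\hat\rho_\tau^\circ-\hat\rho_\tau|}{se(\tau)} .
\]
With $\hat\beta_j^\pm(\tau)=\hat\beta_j(\tau)\pm\hat c_\beta\,se_j(\tau)$, we consider the two bands
\begin{align}
&\big[\varrho(\hat\beta_1^-(\tau),\hat\beta_2^-(\tau)),\ \varrho(\hat\beta_1^+(\tau),\hat\beta_2^+(\tau))\big],\label{band1}\\
&\big[\hat\rho_\tau-\hat c_\rho\,se(\tau),\ \hat\rho_\tau+\hat c_\rho\,se(\tau)\big].\label{band2}
\end{align}

\section{Asymptotic theory and statistical inference}

Our conditions are imposed after a rescaling that may depend on the level. Fix $j$ and $\tau\le1/2$. For scales $s,h>0$ let
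\[
U=(W_j-EW_j)/s,\qquad V=e_{j\tau}/h,
\]
and write the density of $(U,V)$ as $\tau g$. Given $K\ge1$, put
\begin{gather*}
J(\delta)=\int u^*u^{*\prime}g(u,\delta'u^*)\,du,\qquad \Gamma=\{(u,v):v\le(1+|u|)/K\},\\
F=(1+|U|)\{\tau+I((U,V)\in\Gamma)\}.
\end{gather*}
For $\tau>1/2$ these objects are formed from $(-X,-Y)$ at level $1-\tau$. This reflection leaves the slopes and their influence functions unchanged.

Let $0<\gamma\le1$. The following conditions are required for all $\tau\in\cT$ and $j=1,2$, with the same $\gamma,K$ and with some scales $s,h$ depending on $(j,\tau)$.

\medskip
\noindent\textbf{Condition B1.} For $|\delta|,|\tilde\delta|\le1/K$, the eigenvalues of $J(\delta)$ lie in $[1/K,K]$, and $|J(\delta)-J(\tilde\delta)|\le K|\delta-\tilde\delta|^\gamma$.

\smallskip
\noindent\textbf{Condition B2.} $E[F^2+F^{2+\gamma}]\le K\kappa_\tau$, and the eigenvalues of $E[U^*U^{*\prime}(\kappa_\tau-I(V<0))^2]$ are at least $\kappa_\tau/K$.

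\smallskip
\noindent\textbf{Condition B3.} $|E[\phi_{1\tau}\phi_{2\tau}]|\le1-1/K$.

\smallskip
\noindent\textbf{Condition B4.} $\rho_\tau\ne0$ and $\kappa_\tau\sigma^2(\tau)\le K\rho_\tau^2$.

\medskip
Conditions B3--B4 are used only to linearize $\varrho$. For compact $\cT$, Conditions B1--B2 hold with $s=h=1$ if $E|Z|^{2+\gamma}<\infty$ and both conditional densities are bounded, uniformly $\gamma$-H\"older in the response, and positive on the regression lines. This is a quantitative form of the iid assumptions of CS. Our first result verifies B1--B2 on the whole interval $(0,1)$.

\begin{thm}\label{geom}
Let $P\in\cP(\nu,A)$, $0<\gamma\le1$ and $\gamma<\nu-2$.

(i) Conditions B1--B2 hold for $\cT=(0,1)$, with $K$ depending only on $\nu,A,\gamma$.

(ii) Given $\epsilon>0$, Condition B3 holds at all levels with $|1-\rho_\tau^2|\ge\epsilon$, with $K$ depending only on $\nu,A,\epsilon$.
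\end{thm}

The next theorem is the main result. From now on $a=\gamma^2/50$.

\begin{thm}\label{main}
Assume B1--B2. There is $C$, depending only on $\gamma$ and $K$, with the following property. For all $n$ and $k\ge1$, the sample and $(G_1,G_2)$ can be defined on one probability space so that, with probability at least $1-Ck^{-a}$, the following hold simultaneously for all $\tau\in\cT_k$.

(i) $|T_j(\tau)-G_j(\tau)|\le Ck_\tau^{-a}$ for $j=1,2$. Hence, whatever the value of $\rho_\tau$, the estimate $\hat\rho_\tau$ lies between the two numbers
\[
\varrho\Big(\beta_1(\tau)+\frac{\sigma_1(\tau)}{\sqrt n}\{G_1(\tau)\pm Ck_\tau^{-a}\},\ \beta_2(\tau)+\frac{\sigma_2(\tau)}{\sqrt n}\{G_2(\tau)\pm Ck_\tau^{-a}\}\Big).
\]

(ii) If B3 holds and $\rho_\tau\ne0$, then
\[
|T(\tau)-G(\tau)|\le Ck_\tau^{-a}+C\lambda_\tau\{1+G_1^2(\tau)+G_2^2(\tau)\}.
\]

(iii) If B3--B4 hold, then
\[
\Big|\frac{\sqrt n(\hat\rho_\tau-\rho_\tau)}{\sigma(\tau)}-G(\tau)\Big|\le Ck_\tau^{-a}.
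\]
\end{thm}

In particular, part (i) holds on $[k/n,1-k/n]$ for every log-concave density, with absolute constants. Under (iii), $\sup_{\cT_k}|T-G|\to0$ in probability as soon as $k\to\infty$. The following theorem shows that this range cannot be enlarged.

\begin{thm}\label{sharp}
Let $P\in\cP(\nu,A)$, and suppose that $\rho_\tau\neq0$ and $|1-\rho_\tau^2|\ge\epsilon>0$ for all $\tau$. For each fixed $k\ge1$ there is $c>0$ such that, for all large $n$ and every joint construction of the sample and $G$,
\[
\Pr\Big(\sup_{k/n\le\tau\le1-k/n}|T(\tau)-G(\tau)|>c\Big)\ge\frac14 .
\]
\end{thm}

For a single moving level we obtain a criterion for normality.

\begin{cor}\label{iff}
Let laws $P_n$ and levels $\tau_n$ satisfy B1--B3 with fixed $\gamma,K$, and let $n\tau_n(1-\tau_n)\to\infty$. If $\lambda_{\tau_n}\to0$, then $T(\tau_n)\goesd N(0,1)$. Otherwise $\limsup_n\Pr(\hat\rho_{\tau_n}=0)>0$, and no centering and scaling of $\hat\rho_{\tau_n}$ converges to $N(0,1)$.
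\end{cor}

The last theorem justifies the bands. Its first part places no restriction on $\rho_\tau$.

\begin{thm}\label{bands}
Let $0<\alpha<1$ and let $\cT_k$ be nonempty. There is $C$, depending only on $\gamma$ and $K$, such that:

(i) under B1--B2, the band (\ref{band1}) contains $\rho_\tau$ for all $\tau\in\cT_k$ with probability at least $1-\alpha-Ck^{-a/8}$;

(ii) under B1--B4, the probability that (\ref{band2}) contains $\rho_\tau$ for all $\tau\in\cT_k$ differs from $1-\alpha$ by at most $Ck^{-a/8}$.
\end{thm}

CS test $\rho_\tau=\rho_{0.5}$ and $\rho_\tau=\rho_{1-\tau}$ at a level chosen in advance. The bands test these hypotheses at all levels at once. Reject constancy if no horizontal line fits in the band. Reject symmetry if the intervals at $\tau$ and $1-\tau$ are disjoint for some $\tau$. Each test has size at most $\alpha+Ck^{-a/8}$.

\begin{exam}\textbf{(Normal and $t$ laws)}
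Let $Y=\rho X+\sqrt{1-\rho^2}\,\varepsilon$ with $0<|\rho|<1$, where $(X,\varepsilon)$ is spherical normal or spherical $t_\nu$ with $\nu>2$. By symmetry and (\ref{foc}), $\beta_j(\tau)=\rho_\tau=\rho$. Let $q$ be the $\tau$-quantile of $\varepsilon$. Let $v(y)=E[X^2\mid\varepsilon=y]$, which equals $1$ or $(\nu+y^2)/(\nu-1)$. Then
\[
\sigma_j^2(\tau)=(1-\rho^2)\frac{E[v(\varepsilon)(\tau-I(\varepsilon<q))^2]}{\{v(q)f_\varepsilon(q)\}^2}.
\]
In both cases the expectation is at most $C\kappa_\tau v(q)$, and $f_\varepsilon(q)\sqrt{v(q)}\ge c\kappa_\tau$. So $\kappa_\tau\sigma_j^2(\tau)$ is bounded, and B1--B4 hold on $(0,1)$. A uniform approximation of $T$ by $G$ on $[k_n/n,1-k_n/n]$ is therefore possible if and only if $k_n\to\infty$.
\end{exam}

\begin{exam}\textbf{(Independence)}
Let $X,Y$ be independent standard normal variables and let $\tau=1/2$. The assumptions of CS hold. Here $\sigma_j^2=\pi/2$ and $E[G_1G_2]=2/\pi$, and Theorem \ref{main}(i) gives
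\[
\sqrt n\,\hat\rho_{0.5}\goesd\sqrt{\pi/2}\,\varrho(G_1,G_2).
\]
The limit has an atom at zero of mass $\arccos(2/\pi)/\pi\approx0.28$. Hence (\ref{cs}) fails, while the band (\ref{band1}) remains valid.
\end{exam}

\section{Conclusion}

For iid samples, the fixed-level normal limit of the sample quantile correlation extends to a Gaussian approximation of the whole curve. The approximation reaches every level at which the expected number of observations beyond the regression line diverges, and it reaches no further. It yields simultaneous bands and tests without a linear quantile model. The best exponent $a$ and the extension to serially dependent data are not settled here.

\section*{Appendix - proofs}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters of the statement being proved, and never on $n$, the level or the particular law. By reflection we may take $\tau\le1/2$ in any argument about one regression. We put $p=2+\gamma$ and $\delta=(\delta_0,\delta_1)'$.

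\pf{Theorem \ref{range}}
Drop $\tau$ from the notation. Put $\chi_j=\tau-I(e_j<0)$ and $L_j=E[\chi_je_j]=El_\tau(e_j)>0$. By (\ref{foc}),
\begin{equation}\label{cross}
E[\chi_1e_2]=-\beta_2L_1,\qquad E[\chi_2e_1]=-\beta_1L_2 .
\end{equation}
Let $B=(1-\tau)/\tau$. For $\chi\in\{\tau,\tau-1\}$ we have $-Bl_\tau(e)\le\chi e\le l_\tau(e)$. So $\beta_2L_1/L_2$ and $\beta_1L_2/L_1$ lie in $[-1,B]$, and hence so does $\rho_\tau$. Normal laws approach the values $\pm1$.

Now let $\tau<1/2$. Take an integrable pair $(e_1,e_2)$ with a positive density and $\Pr(e_j<0)=\tau$, and define $\beta_1,\beta_2$ by (\ref{cross}). If $\beta_1\beta_2\neq1$, put
\[
X=\frac{e_2+\beta_2e_1}{1-\beta_1\beta_2},\qquad Y=\frac{e_1+\beta_1e_2}{1-\beta_1\beta_2}.
\]
Then $e_1=Y-\beta_1X$, $e_2=X-\beta_2Y$, and (\ref{foc}) holds. The losses are strictly convex, so $\beta_1,\beta_2$ are the regression slopes of $(X,Y)$.

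Let the masses of the quadrants with signs $(-,+)$, $(+,-)$, $(+,+)$ tend to $\tau,\tau,1-2\tau$. Let each of these masses concentrate at a point, with convergence of first moments. For the points $(0,1),(1,0),(0,0)$, both slopes tend to $B$. For the points $(0,1),(0,0),(1,0)$, we get $\beta_1\to-(1-2\tau)/\tau$ and $\beta_2\to(1-\tau)/(1-2\tau)$. $\Box$

\medskip
We next study $\cP(\nu,A)$. Exchanging $z$ and $\tilde z$ when $t>1/2$, we obtain from (\ref{class}) that
\begin{equation}\label{approx}
\Lambda((1-t)z+t\tilde z)\le(2+A)\{(1-t)\Lambda(z)+t\Lambda(\tilde z)\}.
\end{equation}
By Carath\'eodory's theorem, the convex envelope $\Lambda_0$ of $\Lambda$ satisfies $\Lambda_0\le\Lambda\le(2+A)^2\Lambda_0$. In particular,
\begin{equation}\label{hull}
\text{if $f\ge x$ on a set, then $f\ge cx$ on its convex hull.}
\end{equation}
Bounds of the following kind are standard for convex measures; see, for example, Adamczak et al.\ (2012). We give a proof for our class. A law is called isotropic if it has mean zero and identity covariance.

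\begin{lem}\label{iso}
A law in $\cP(\nu,A)$ has finite second moments. If it is isotropic, then $f(z)\le C(1+|z|)^{-\nu-2}$ for all $z$, and $f(z)\ge c$ for $|z|\le c$. Consequently, in any coordinates, $f\ge c\sup f$ within Mahalanobis distance $c$ of the mean.
\end{lem}

\noindent\textbf{Proof.}
The convex function $\Lambda_0$ is bounded by some $B$ on some disc $D$. If $\Lambda_0(z)=x<B$, then $\Lambda_0\le2x$ on $(1-x/B)z+(x/B)D$. Integration gives $1\ge cx^{-\nu}B^{-2}\operatorname{area}(D)$. Hence $b=\inf\Lambda_0>0$.

The convex set $\{\Lambda_0\le2b\}$ has positive finite area. By John's theorem, we can choose affine coordinates in which its closure lies between the centered discs of radii 1 and 2. Convexity along rays from a point with $\Lambda_0\le3b/2$ gives $\Lambda_0(z)\ge cb(1+|z|)$. Since $\int f=1$, we get $c\le b\le C$ in these coordinates. So the upper bound holds there, the mean is bounded, and the covariance has eigenvalues in $[c,C]$. Passing to isotropic coordinates changes only the constants.

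For a unit vector $y$, the upper bound gives $E(y'Z)_+=E|y'Z|/2\ge c$. By the Cauchy--Schwarz inequality, $P(y'Z>c')\ge c'$ for a constant $c'>0$. Let $|z|\le c'$. The convex set $\{\Lambda_0<\Lambda_0(z)\}$ misses an open half-plane whose boundary contains $z$. This half-plane has probability at least $c'$, and $f\le Cf(z)$ on it. Together with the integrable upper bound, this forces $f(z)\ge c$. $\Box$

\begin{lem}\label{local}
Let $P\in\cP(\nu,A)$, $\tau\le1/2$ and $j\in\{1,2\}$. There are scales $s,h$ such that, for a constant $c_1\in(0,1]$ and $z=(u,v)$:

(i) $g(z)\ge c$ for $|z|\le c_1$;

(ii) $g(z)\le C(1+|z|)^{-\nu-2}$ on $\Gamma_0=\{v\le c_1(1+|u|)\}$;

(iii) $EU^2\le C/\tau$;

(iv) $|J(\delta)-J(\tilde\delta)|\le C|\delta-\tilde\delta|$ for $|\delta|,|\tilde\delta|\le c_1/2$.
\end{lem}

\noindent\textbf{Proof.}
\textit{(i)} Write $e=e_{j\tau}$, $W=W_j$ and $\ell=\{e=0\}$. Let $D=\{e<b\}$ have probability $2\tau$, with $D=\mathbb R^2$ if $\tau=1/2$. Use coordinates in which $Q=P(\cdot\mid D)$ is isotropic. Let $q$ be the density of $P$ in these coordinates, divided by $2\tau$. By Lemma \ref{iso},
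\begin{equation}\label{env}
q(z)\le C(1+|z|)^{-\nu-2}\quad\text{on }D .
\end{equation}
So every strip of width $t$ has $Q$-mass at most $Ct$. The line $\ell$ bisects $Q$. It follows that $\ell$ passes within distance $C$ of the origin, that $D$ contains all points within distance $c$ of $\ell$, and that $\sup q\ge c$ on each side of $\ell$.

Let $z_-$ and $z_+$ be the means of $P(\cdot\mid e<0)$ and $P(\cdot\mid e>0)$. For $t\le c$, each of these laws gives mass at most $Ct$ to the points within distance $t$ of $\ell$. So both means are at distance at least $c$ from $\ell$. By (\ref{env}), $|z_-|\le C$, and the covariance of the first law has eigenvalues at least $c$. Lemma \ref{iso}, applied to the two laws, gives $q(z_+)\ge c$ and $q\ge c$ on a disc of radius $c$ about $z_-$.

Let $o$ be the point where the segment $[z_-,z_+]$ meets $\ell$. The weight of $z_-$ in $o$ is at least $c$. By (\ref{hull}), $q\ge c$ on a disc of radius $c$ about $o$, and then (\ref{env}) gives $|o|\le C$.

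By (\ref{foc}), both $z_-$ and $z_+$ lie on the line $\{W=EW\}$. The sine of its angle with $\ell$ is $\operatorname{dist}(z_-,\ell)/|z_--o|\ge c$. Choose $s,h$ so that $U$ and $V$ are the signed distances from these two lines. The passage to $(U,V)$ moves the origin to $o$, and its linear part is bounded with bounded inverse. This proves (i). It also proves the bound in (ii) on a half-plane $\{v\le c_2\}$.

\textit{(ii)} Now let $\Lambda=g^{-1/(\nu+2)}$, so that $c\le\Lambda(0)\le C$. Choose a constant $r$ such that $\Lambda(z)\ge2(2+A)\Lambda(0)$ when $|z|=r$ and $v\le c_2$. Decrease $c_1$ so that $c_1(1+r)\le c_2$. Points of $\Gamma_0$ with $|z|\le r$ then have $v\le c_2$. If $z\in\Gamma_0$ and $|z|>r$, then $rz/|z|\in\Gamma_0$. Applying (\ref{approx}) to the segment from $0$ to $z$ gives $\Lambda(z)\ge\Lambda(0)|z|/r$.

\textit{(iii)} Let $\mu$ and $\Sigma$ be the mean and covariance of $(U,V)$. By Lemma \ref{iso} and (i), $g\ge c$ at the two points $\mu\pm c\Sigma(1,0)'/\sqrt{EU^2}$. Their first coordinates are $\pm x$, where $x=c\sqrt{EU^2}$. If $x$ exceeds a suitable constant, (ii) places both points outside $\Gamma_0$, so their second coordinates exceed $c_1x$. The triangle they form with the origin then has area at least $c_1x^2$. By (\ref{hull}), $g\ge c$ on this triangle. Since $\int g=1/\tau$, we get $x^2\le C/\tau$.

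\textit{(iv)} Let $\delta\neq\tilde\delta$ and put
\begin{gather*}
x=2|\delta-\tilde\delta|(1+|u|)/c_1,\qquad \tilde u=u/(1+x),\\
z=(u,\delta'u^*),\qquad \tilde z=(0,\ \tilde\delta_0+(\tilde\delta-\delta)'u^*/x).
\end{gather*}
Then $z\in\Gamma_0$ and $|\tilde z|\le c_1$, so $\Lambda(\tilde z)\le C\Lambda(z)$. Also $(z+x\tilde z)/(1+x)=(\tilde u,\tilde\delta'\tilde u^*)$. Hence (\ref{class}) gives
\[
g(\tilde u,\tilde\delta'\tilde u^*)\ge(1-Cx)\,g(u,\delta'u^*).
\]
The map $u\mapsto\tilde u$ is increasing, with derivative at least $(1+x)^{-2}$. For a unit vector $y$ we have $(y'\tilde u^*)^2\ge(y'u^*)^2-Cx(1+|u|)^2$. A change of variables gives
\[
y'J(\tilde\delta)y\ge y'J(\delta)y-C|\delta-\tilde\delta|\int(1+|u|)^3g(u,\delta'u^*)\,du .
\]
The integral is bounded by (ii), because $\nu>2$. Exchanging $\delta$ and $\tilde\delta$ finishes the proof. $\Box$

\pf{Theorem \ref{geom}(i)}
Use the scales of Lemma \ref{local}, and take $K$ large. The lower eigenvalue bounds in B1 and B2 follow from part (i) of that lemma. The rest of B1 follows from parts (ii) and (iv). For $r\in\{2,p\}$, part (ii) gives $E[(1+|U|)^rI((U,V)\in\Gamma)]\le C\tau$, since $r<\nu$. Finally, Lemma \ref{iso} and part (iii) give
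\[
\tau^rE(1+|U|)^r\le C\tau^r(1+EU^2)^{r/2}\le C\tau^{r/2}\le C\tau .\qquad\Box
\]

\medskip
Write $I_\delta=I(V<\delta'U^*)$ in the coordinates attached to a level $\kappa\le1/2$. Under B1, Fubini's theorem gives, for $|\delta|,|\tilde\delta|\le1/K$,
\begin{equation}\label{fub}
E[U^*(I_\delta-I_{\tilde\delta})]=\kappa\bar J\,(\delta-\tilde\delta),\qquad
E[(1+|U|)|I_\delta-I_{\tilde\delta}|]\le C\kappa|\delta-\tilde\delta|.
\end{equation}
Here $\bar J$ is the average of $J$ over the segment from $\tilde\delta$ to $\delta$.

For two lines, let $d$ be the least probability of the symmetric difference of two half-planes, one bounded by each line. This $d$ satisfies the triangle inequality. Put $\ell_{j\tau}=\{e_{j\tau}=0\}$.

\begin{lem}\label{sep}
Let $P\in\cP(\nu,A)$ and $0<\epsilon\le1$.

(i) If $|1-\rho_\tau^2|\ge\epsilon$, then $d(\ell_{1\tau},\ell_{2\tau})\ge c\kappa_\tau$.

(ii) Take at most four pairs $(j,\tau)$ whose lines have mutual distances at least $\epsilon$ times the largest of their $\kappa_\tau$. Then the covariance matrix of the corresponding $\phi_{j\tau}$ has eigenvalues at least $c$.
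\end{lem}

\noindent\textbf{Proof.}
Use the coordinates of Lemma \ref{local} for one regression line. Call a line $t$-close if it has the form $v=\delta'u^*$ with $|\delta|\le t$. Fix four equally spaced points spanning the segment $\{v=0,\,|u|\le c_1/2\}$. For small $t$, a line passing within $ct$ of two of them is $t$-close. Hence, given at most three lines that are not $t$-close, some disc of radius $ct$ centered at one of the four points misses them all. Call it a free disc. On it $g\ge c$.

\textit{(i)} Use the coordinates of $\ell_{1\tau}$. Suppose that $\ell_{2\tau}$ is $v=\delta'u^*$ with $|\delta|$ small. By (\ref{foc}) for the second regression,
\[
0=\Cov(Y,I_\delta)=\beta_1s\Cov(U,I_\delta)+h\Cov(V,I_\delta).
\]
By (\ref{foc}) and (\ref{fub}), $|\Cov(U,I_\delta)|\le C\tau|\delta|$ and $EI_\delta\le3/4$. Lemma \ref{local}(i) gives
\[
-\Cov(V-\delta'U^*,I_\delta)\ge(1-EI_\delta)\,E(\delta'U^*-V)_+\ge c\tau .
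\]
Thus $-\Cov(V,I_\delta)\ge c\tau$, and so $h/s\le C|\delta||\beta_1|$. Comparing the two descriptions of $\ell_{2\tau}$ gives $\beta_2(\beta_1+\delta_1h/s)=1$. Therefore
\[
|1-\beta_1\beta_2|\le C|\delta|^2|\beta_1\beta_2| .
\]
The hypothesis implies $|1-\beta_1\beta_2|\ge\epsilon$, so $|\delta|\ge c$. Hence there is a free disc of radius $c$. It is bisected by $\ell_{1\tau}$ and missed by $\ell_{2\tau}$, which gives $d\ge c\tau$.

\textit{(ii)} Let $\phi$ be a linear combination of the $\phi_{j\tau}$, and let $x$ be its coefficient of largest modulus. Use the coordinates of the corresponding line, with level $\kappa$. By (\ref{fub}), the other lines are not $c$-close, so there is a free disc of radius $c$.

The selected function has the form $\kappa^{-1/2}q'U^*(\kappa-I(V<0))$. Its variance is one, so $|q|\ge c$ by B2. Thus $\phi$ is affine on each half of the disc, and the two affine functions differ by $x\kappa^{-1/2}q'u^*$. Norms on the space of affine functions are equivalent, so the integral of $\phi^2$ over the disc is at least $cx^2/\kappa$. Hence $E\phi^2\ge cx^2$. $\Box$

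\pf{Theorem \ref{geom}(ii)}
Apply Lemma \ref{sep}(i), and then Lemma \ref{sep}(ii) to $\ell_{1\tau}$ and $\ell_{2\tau}$. $\Box$

\medskip
We use two published inequalities. The first follows from Chernozhukov et al.\ (2014a, Corollary 5.1). Let $\mathcal F$ be a pointwise measurable class with envelope $\bar F$. Suppose its $L^2(Q)$ covering numbers at radius $t\|\bar F\|_{Q,2}$ are at most $(C/t)^C$, for all finitely supported $Q$ and $0<t\le1$. If $\sup_{\varphi\in\mathcal F}E\varphi^2\le x^2$, then
\begin{equation}\label{maxi}
E\sup_{\varphi\in\mathcal F}\Big|\sum_{i=1}^n\{\varphi(Z_i)-E\varphi\}\Big|
\le C\Big\{\sqrt n\,x+\big\|\max_i\bar F(Z_i)\big\|_2\Big\}\log\big(3+\|\bar F\|_2/x\big).
\end{equation}
The second is Chernozhukov et al.\ (2014b, Corollary 2.1). For a separable, almost surely bounded, centered Gaussian process $\mathcal G$ with unit variances, and $t>0$,
\begin{equation}\label{anti}
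\sup_x\Pr\big(\big|\sup|\mathcal G|-x\big|\le t\big)\le4t\,(E\sup|\mathcal G|+1).
\end{equation}

In the next lemma the $w_i$ are either all equal to 1 or are the half-sampling weights. Let $T_j^w$ be $T_j$ with $\hat\beta_j$ replaced by the weighted estimator, and let $S_j^w(\tau)=n^{-1/2}\sum_iw_i\phi_{j\tau}(Z_i)$.

\begin{lem}\label{block}
Assume B1--B2. There is $c_0\in(0,1/2)$ such that the following hold for $\kappa\in\cT$ with $\kappa\le1/2$ and $m=n\kappa\ge C$, on the set $B=\{\tau\in\cT:|\tau-\kappa|\le c_0\kappa\}$.

(i) For $S=S_j^w$ and for $S=G_j$,
\[
E\sup_B|S|\le C,\qquad
E\sup_{\tau,\tilde\tau\in B,\ |\tau-\tilde\tau|\le\kappa m^{-\gamma/6}}|S(\tau)-S(\tilde\tau)|\le Cm^{-2a}.
\]

(ii) With probability at least $1-Cm^{-a}$, we have $\sup_B|T_j^w-S_j^w|\le m^{-a}$, and the fitted lines at all levels in $B$ lie in the set $\Gamma$ attached to $(j,\kappa)$.
\end{lem}

\noindent\textbf{Proof.}
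Use the coordinates attached to $(j,\kappa)$, and put $\eta(\delta,\tau)=U^*(I_\delta-\tau)$. This is a subgradient of $\delta\mapsto l_\tau(V-\delta'U^*)$. For $|\delta|\le1/K$ it satisfies $|\eta|\le2F$.

\textit{The population curve.} Since $EU=0$, we have $E\eta(0,\tau)=(\kappa-\tau,0)'$. For small $c_0$, (\ref{fub}) gives $\delta'E\eta(\delta,\tau)>0$ on the circle $|\delta|=1/(4K)$. By convexity, the population minimizer $\delta(\tau)$ lies inside this circle. By (\ref{fub}) again,
\begin{equation}\label{lip}
|\delta(\tau)-\delta(\tilde\tau)|\le K|\tau-\tilde\tau|/\kappa .
\end{equation}
For $0<t\le1$, call $(\delta,\tau)$ and $(\tilde\delta,\tilde\tau)$ $t$-neighbors if $|\delta-\tilde\delta|\le Kt$ and $|\tau-\tilde\tau|\le\kappa t$. H\"older's inequality, (\ref{fub}) and B2 give
\[
E[(1+|U|)^2|I_\delta-I_{\tilde\delta}|]\le C\kappa t^{\gamma/(1+\gamma)}.
\]
Also $|\tau-\tilde\tau||U^*|\le tF$. Hence $t$-neighbors satisfy
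\begin{equation}\label{l2}
E|\eta(\delta,\tau)-\eta(\tilde\delta,\tilde\tau)|^2\le C\kappa t^{\gamma/2}.
\end{equation}
Let $v_\tau=\kappa^{-1/2}\|(0,1)J(\delta(\tau))^{-1}\eta(\delta(\tau),\tau)\|_2$, and let $\hat\delta(\tau)$ describe the fitted line. Equivariance gives
\begin{equation}\label{equi}
\phi_{j\tau}=-\frac{(0,1)J(\delta(\tau))^{-1}\eta(\delta(\tau),\tau)}{\sqrt\kappa\,v_\tau},\qquad
T_j^w(\tau)=\frac{\sqrt m\,\{\hat\delta_1(\tau)-\delta_1(\tau)\}}{v_\tau}.
\end{equation}
By B1--B2, $c\le v_\kappa\le C$. If $|\tau-\tilde\tau|\le\kappa t$, then B1, (\ref{lip}) and (\ref{l2}) give $|v_\tau-v_{\tilde\tau}|\le Ct^{\gamma/4}$. So $c\le v_\tau\le C$ on $B$ when $c_0$ is small, and $\|\phi_{j\tau}-\phi_{j\tilde\tau}\|_2\le Ct^{\gamma/4}$.

\textit{The empirical process.} For $|\delta|<1/K$ and $\tau\in B$, let
\[
H(\delta,\tau)=m^{-1/2}\sum_i\{w_i\eta_i(\delta,\tau)-E\eta(\delta,\tau)\}.
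\]
Let $\omega(t)$ be the supremum of its increments over $t$-neighbors. The summands are built from fixed functions, constants and indicators of half-planes. So they and their differences satisfy the covering condition of (\ref{maxi}), with envelope $CF$. Moreover $\|\max_iF(Z_i)\|_2\le(Km)^{1/p}\le Cm^{1/2-\gamma/6}$. By (\ref{maxi}) and (\ref{l2}),
\begin{equation}\label{mod}
E\sup|H|\le C,\qquad E\omega(t)\le C(t^{\gamma/4}+m^{-\gamma/6})\log(2/t).
\end{equation}
By (\ref{equi}), $|S_j^w|\le C\sup|H|$, and the increments of $S_j^w$ over $|\tau-\tilde\tau|\le\kappa t$ are at most $C\{\omega(t)+t^{\gamma/4}\sup|H|\}$. Take $t=m^{-\gamma/6}$ and note that $\gamma^2/24>2a$. This proves (i) for $S_j^w$. For $G_j$, the $L^2$ bound on the increments of $\phi_{j\tau}$ and Dudley's entropy bound give (i), as well as uniformly continuous paths.

\textit{Linearization.} Now take $t=m^{-1/3}$. Outside an event of probability $Cm^{-1/6}$ we have $\sup|H|<t\sqrt m/K$. On the circle $|\delta-\delta(\tau)|=t$ we then have
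\[
(\delta-\delta(\tau))'\sum_iw_i\eta_i(\delta,\tau)\ge mt^2/K-t\sqrt m\,\sup|H|>0 .
\]
By convexity, every sample minimizer satisfies $|\hat\delta(\tau)-\delta(\tau)|\le t$, for all $\tau\in B$. In particular the fitted lines lie in $\Gamma$.

Almost surely no three observations are collinear. Optimality therefore gives $|\sum_iw_i\eta_i(\hat\delta(\tau),\tau)|\le4\max_iF(Z_i)$. By (\ref{fub}), this sum equals
\[
m\bar J\,(\hat\delta(\tau)-\delta(\tau))+\sqrt m\,H(\hat\delta(\tau),\tau),\qquad |\bar J-J(\delta(\tau))|\le Kt^\gamma .
\]
Together with (\ref{equi}), this yields
\[
\sup_B|T_j^w-S_j^w|\le C\Big\{\omega(t)+t^\gamma\sup|H|+m^{-1/2}\max_iF(Z_i)\Big\}.
\]
By (\ref{mod}), the right side has expectation at most $Cm^{-\gamma/12}\log m\le Cm^{-2a}$. Markov's inequality gives (ii). $\Box$

\medskip
There can be of order $\log n$ such sets $B$, while $k$ may grow arbitrarily slowly. We therefore need a coupling bound that is free of dimension. We use Lindeberg's method with Gaussian smoothing, as in the proof of Yurinskii's coupling in Pollard (2002, Chapter 10). The amount of smoothing will depend on the level.

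\begin{lem}\label{smooth}
Let $\xi_1,\dots,\xi_n$ be independent centered random vectors, and let $\Sigma_0=\sum_iE\xi_i\xi_i'$. Let $\zeta\sim N(0,\Sigma)$, and let $N$ be a standard normal vector independent of $\zeta$ and the $\xi_i$. For $2<p\le3$, the total variation distance between $\sum_i\xi_i+N$ and $\zeta+N$ is at most
\[
C\Big\{\sum_iE|\xi_i|^p+\|\Sigma_0-\Sigma\|_{\rm HS}\Big\},
\]
where $C$ is absolute and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.
\end{lem}

\noindent\textbf{Proof.}
For a Borel set $D$ let $\varphi(x)=\Pr(x+N\in D)$. Its second and third derivatives in any unit direction are bounded by an absolute constant. So its second-order Taylor remainder for an increment $y$ is at most $C\min(|y|^2,|y|^3)\le C|y|^p$.

Replace the $\xi_i$ one at a time by independent centered Gaussian vectors with the same covariances. Their $p$th moments are at most $C(E|\xi_i|^2)^{p/2}\le CE|\xi_i|^p$. This gives the first term. For a symmetric matrix $\Delta$,
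\[
|\operatorname{tr}(\Delta\nabla^2\varphi(x))|=|E[I(x+N\in D)(N'\Delta N-\operatorname{tr}\Delta)]|\le\sqrt2\,\|\Delta\|_{\rm HS}.
\]
Linear interpolation of the Gaussian covariance from $\Sigma_0$ to $\Sigma$ gives the second term. $\Box$

\pf{Theorem \ref{main}}
We may assume that $k$ exceeds a large constant. Partition $\cT_k\cap(0,1/2]$ by the points $(1+c_0)^{-i}/2$, $i\ge0$, and treat the levels above $1/2$ by reflection. Call the nonempty pieces blocks. In each block choose a level, and let $\kappa$ and $m$ be its values of $\kappa_\tau$ and $k_\tau$. Lemma \ref{block} applies to each block, and $m/2\le k_\tau\le2m$ on it. The values of $m$ grow geometrically, so
\begin{equation}\label{sum}
\sum_{\rm blocks}m^{-x}\le C_xk^{-x}\qquad\text{for every }x>0 .
\end{equation}

\textit{(i)} In each block choose a grid of at most $Cm^{\gamma/6}$ levels that comes within $\kappa m^{-\gamma/6}$ of every level of the block. Let $\xi_i$ be the vector with coordinates
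\[
m^{\gamma/20}n^{-1/2}\phi_{j\tau}(Z_i),
\]
taken over both $j$, all blocks and all grid levels. By (\ref{equi}), each coordinate is bounded by $Cm^{\gamma/20-1/2}F(Z_i)$, where $F$ belongs to its block and its $j$. We have $nEF^p\le Km$ and $1-2/p\ge\gamma/3$. Minkowski's inequality in $L^{p/2}$ gives
\begin{equation}\label{lyap}
(nE|\xi_1|^p)^{2/p}\le C\sum_{\rm blocks}m^{\gamma/6+\gamma/10-1+2/p}\le Ck^{-\gamma/15}.
\end{equation}

Let $\zeta$ have the coordinates $m^{\gamma/20}G_j(\tau)$. It has the same covariance $\Sigma$ as $\sum_i\xi_i$. By Lemma \ref{smooth}, a maximal coupling gives
\[
\sum_i\xi_i+N=\zeta+\tilde N
\]
outside an event of probability $Ck^{-\gamma/15}$, where $N$ and $\tilde N$ are standard normal vectors. Regular conditional distributions extend this coupling to the sample and to the whole process $(G_1,G_2)$.

Write $S_j$ for $S_j^w$ with unit weights. When the coupling succeeds, $|S_j-G_j|$ on the grid of a block is at most $m^{-\gamma/20}$ times the largest modulus of the corresponding coordinates of $N-\tilde N$. This bound has expectation at most $Cm^{-\gamma/20}\sqrt{\log m}\le Cm^{-2a}$. By Lemma \ref{block} and Markov's inequality, $|T_j-G_j|\le Cm^{-a}$ on the whole block, outside a further event of probability $Cm^{-a}$. Summing by (\ref{sum}) proves the first claim. The second follows because $\varrho$ is monotone.

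\textit{(ii)} For all real $x_1,x_2$,
\[
|\varrho(1+x_1,1+x_2)-1-(x_1+x_2)/2|\le C(x_1^2+x_2^2).
\]
Near zero this is Taylor's formula, and elsewhere the left side grows at most linearly. Apply it to $x_j=\hat\beta_j/\beta_j-1=2\operatorname{sign}(\rho_\tau)\lambda_\tau b_jT_j$. Since $G$ has unit variance, B3 gives $b_1^2+b_2^2\le K$. Hence
\begin{equation}\label{delta}
|T-b_1T_1-b_2T_2|\le C\lambda_\tau(T_1^2+T_2^2),
\end{equation}
and (ii) follows from (i).

\textit{(iii)} By Lemma \ref{block}(i) and (\ref{sum}), $|G_j|\le m^{1/8}$ on every block, outside an event of probability $Ck^{-1/8}$. By B4, $\lambda_\tau\le Cm^{-1/2}$. Now apply (ii). $\Box$

\pf{Theorem \ref{sharp}}
Theorem \ref{geom} supplies B1--B3. Fix a large $m\ge k$ and put $\kappa=m/n$. Consider the levels in $B=[\kappa,(1+c_3)\kappa]$, where $c_3\le c_0$ is small.

By Lemma \ref{block}(ii), with probability at least $3/4$ the fitted lines of both regressions at these levels lie in their respective sets $\Gamma$. By B2 and Markov's inequality, with probability at least $3/4$ these two sets together contain at most $8Km$ observations. Every fitted line passes through two observations. So, with probability at least $1/2$, $\hat\rho_\tau$ takes at most $(8Km)^4$ values on $B$. Fix $r>(8Km)^4$ equally spaced levels spanning $B$. On that event, two of them have the same $\hat\rho_\tau$.

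Let $\tau\ne\tilde\tau$ be any two of these $r$ levels. For large $n$,
\[
|\tau-\tilde\tau|\le d(\ell_{j\tau},\ell_{j\tilde\tau})\le C|\tau-\tilde\tau| .
\]
The lower bound comes from (\ref{foc}), and the upper bound from (\ref{fub}) and (\ref{lip}). If $c_3$ is small, Lemma \ref{sep}(i) and the triangle inequality show that the four lines have mutual distances at least $c\kappa/r$. By Lemma \ref{sep}(ii), the normal variable
\[
\sqrt n(\rho_\tau-\rho_{\tilde\tau})+\sigma(\tau)G(\tau)-\sigma(\tilde\tau)G(\tilde\tau)
\]
has standard deviation at least $c_r\{\sigma(\tau)+\sigma(\tilde\tau)\}$, with $c_r>0$ free of $n$.

If $\hat\rho_\tau=\hat\rho_{\tilde\tau}$ and $\sup_B|T-G|\le t$, the modulus of this variable is at most $t\{\sigma(\tau)+\sigma(\tilde\tau)\}$. That has probability at most $t/c_r$. Thus $\Pr(\sup_B|T-G|\le t)\le1/2+r^2t/c_r$. Take $t=c_r/(4r^2)$. $\Box$

\pf{Corollary \ref{iff}}
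Apply Theorem \ref{main} with $\cT=\{\tau_n\}$ and $k=k_{\tau_n}$. Part (ii) gives the first claim.

Otherwise, take a subsequence along which $\lambda_{\tau_n}$ is bounded away from zero, $\sqrt n\beta_j/\sigma_j\to\mu_j\in[-\infty,\infty]$, and $(T_1,T_2)$ converges to a normal pair $(N_1,N_2)$. This pair is nonsingular by B3. The cases $\mu_1=\mu_2=\pm\infty$ are excluded, since they imply $\lambda_{\tau_n}\to0$. In all other cases $\mu_1+N_1$ and $\mu_2+N_2$ have opposite signs with positive probability. Hence $\Pr(\hat\beta_1\hat\beta_2<0)$ is eventually bounded away from zero along the subsequence. An atom of nonvanishing mass rules out a continuous limit law. $\Box$

\pf{Theorem \ref{bands}}
We again assume that $k$ is large, and keep the notation of the proof of Theorem \ref{main}. Put $T_j^\circ=\sqrt n(\hat\beta_j^\circ-\hat\beta_j)/\sigma_j=T_j^w-T_j$.

\textit{Coupling.} Apply Lemma \ref{smooth} to the vectors $(w_i-1)\xi_i$, conditionally on the data. The resulting bound is $C\{\sum_i|\xi_i|^p+\|\sum_i\xi_i\xi_i'-\Sigma\|_{\rm HS}\}$. Symmetrization and Jensen's inequality give
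\[
E\Big\|\sum_i\xi_i\xi_i'-\Sigma\Big\|_{\rm HS}\le2E\Big(\sum_i|\xi_i|^4\Big)^{1/2}\le2(nE|\xi_1|^p)^{2/p}.
\]
By (\ref{lyap}), the bound has expectation at most $Ck^{-\gamma/15}$. Make the maximal coupling conditionally on the data, and use Lemma \ref{block} for both kinds of weights. As before, we obtain a copy $(G_1^\circ,G_2^\circ)$ of $(G_1,G_2)$, now independent of the data, such that
\begin{equation}\label{boot}
\Pr\big(|T_j^\circ(\tau)-G_j^\circ(\tau)|\le Ck_\tau^{-a}\text{ for all }\tau\in\cT_k,\ j=1,2\big)\ge1-Ck^{-a}.
\end{equation}

\textit{Standard errors.} For a given block, use (\ref{boot}) with $m/2$ in place of $k$. Outside a set of samples of probability $Cm^{-a/2}$, its conditional failure probability is at most $m^{-a/2}$. For all $\tau$ in the block, the conditional distribution function of $|T_j^\circ(\tau)|$ is then within $Cm^{-a/2}$ of that of $|N(0,1)|$. Comparing medians gives
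\[
|\sqrt n\,se_j(\tau)/\sigma_j(\tau)-1|\le Cm^{-a/2}.
\]
By (\ref{sum}), this holds on all blocks outside an event of probability $Ck^{-a/2}$.

Also $|G_j|\le m^{a/4}$ on all blocks outside an event of probability $Ck^{-a/4}$, and likewise for $G_j^\circ$. Hence each of the bounds
\begin{equation}\label{stud}
\Big|\frac{\hat\beta_j-\beta_j}{se_j}-G_j\Big|\le Cm^{-a/4},\qquad
\Big|\frac{\hat\beta_j^\circ-\hat\beta_j}{se_j}-G_j^\circ\Big|\le Cm^{-a/4}
\end{equation}
holds on all blocks with probability at least $1-Ck^{-a/4}$.

\textit{Critical values.} Let $D=\max_j\sup_{\cT_k}|\hat\beta_j-\beta_j|/se_j$. Let $\Psi$ be the distribution function of $D_0=\max_j\sup_{\cT_k}|G_j|$, which is continuous by (\ref{anti}). Under the first bound in (\ref{stud}), the events $\{D\le x\}$ and $\{D_0\le x\}$ can differ only if the supremum of some $|G_j|$ over some block is within $Cm^{-a/4}$ of $x$. Apply (\ref{anti}) and Lemma \ref{block}(i) to each block, and sum by (\ref{sum}). This gives
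\[
\sup_x|\Pr(D\le x)-\Psi(x)|\le Ck^{-a/4}.
\]

Let $\hat\Psi$ be the conditional distribution function that defines $\hat c_\beta$. The same argument, applied conditionally on the data, gives $E\sup_x|\hat\Psi(x)-\Psi(x)|\le Ck^{-a/4}$. So $|\Psi(\hat c_\beta)-(1-\alpha)|\le k^{-a/8}$ outside an event of probability $Ck^{-a/8}$. Bracketing $\hat c_\beta$ between the corresponding quantiles of $\Psi$ yields
\[
|\Pr(D\le\hat c_\beta)-(1-\alpha)|\le Ck^{-a/8}.
\]
Since $\varrho$ is monotone, $D\le\hat c_\beta$ implies that (\ref{band1}) covers the whole curve. This proves (i).

For (ii), Lemma \ref{block} gives $|T_j|+|T_j^w|\le Cm^{1/8}$ on all blocks, outside an event of probability $Ck^{-a}$. Apply (\ref{delta}) to the full sample and to the half-sample, and use B4. This shows that (\ref{boot}) also holds for $\sqrt n(\hat\rho_\tau^\circ-\hat\rho_\tau)/\sigma(\tau)$ and $G^\circ=b_1G_1^\circ+b_2G_2^\circ$. The process $G$ has unit variance, and $E\sup|G|\le C$ on each block because $b_1,b_2$ are bounded. With Theorem \ref{main}(iii), the last two steps now apply to $\hat\rho_\tau$, $se(\tau)$ and $\hat c_\rho$ without change. $\Box$

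\section*{References}
{\small
\refmark Adamczak, R., Gu\'edon, O., Lata{\l}a, R., Litvak, A. E., Oleszkiewicz, K., Pajor, A., Tomczak-Jaegermann, N. 2012. Moment estimates for convex measures, arXiv:1207.6618.

\refmark Adrian, T., Brunnermeier, M. K. 2016. CoVaR, American Economic Review, 106, 1705-1741.

\refmark Angrist, J., Chernozhukov, V., Fern\'andez-Val, I. 2006. Quantile regression under misspecification, with an application to the U.S. wage structure, Econometrica, 74, 539-563.

\refmark Borell, C. 1975. Convex set functions in $d$-space, Periodica Mathematica Hungarica, 6, 111-136.

\refmark Chernozhukov, V. 2005. Extremal quantile regression, Annals of Statistics, 33, 806-839.

\refmark Chernozhukov, V., Chetverikov, D., Kato, K. 2014a. Gaussian approximation of suprema of empirical processes, Annals of Statistics, 42, 1564-1597.

\refmark Chernozhukov, V., Chetverikov, D., Kato, K. 2014b. Anti-concentration and honest, adaptive confidence bands, Annals of Statistics, 42, 1787-1818.

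\refmark Choi, J.-E., Shin, D. W. 2018. Quantile correlation coefficient: a new tail dependence measure, arXiv:1803.06200. A later version appeared in Statistical Papers (2022).

\refmark Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L., Mason, D. M. 1986. Weighted empirical and quantile processes, Annals of Probability, 14, 31-85.

\refmark Gutenbrunner, C., Jure\v{c}kov\'a, J., Koenker, R., Portnoy, S. 1993. Tests of linear hypotheses based on regression rank scores, Journal of Nonparametric Statistics, 2, 307-331.

\refmark Han, H., Linton, O., Oka, T., Whang, Y.-J. 2016. The cross-quantilogram: measuring quantile dependence and testing directional predictability between time series, Journal of Econometrics, 193, 251-270.

\refmark Li, G., Li, Y., Tsai, C.-L. 2015. Quantile correlations and quantile autoregressive modeling, Journal of the American Statistical Association, 110, 246-261.

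\refmark Pan, X., Zhou, W.-X. 2021. Multiplier bootstrap for quantile regression: non-asymptotic theory under random design, Information and Inference, 10, 813-861.

\refmark Pollard, D. 2002. A User's Guide to Measure Theoretic Probability, Cambridge University Press.

\refmark Portnoy, S. 2012. Nearly root-$n$ approximation for regression quantile processes, Annals of Statistics, 40, 1714-1736.

\refmark Wang, X., Cai, J.-J., Wang, H. J., Shi, J. Q., Tang, Y. 2026. Causal inference for heterogeneous extreme quantiles with heavy-tailed outcomes, arXiv:2609.03933.

\refmark Zhang, T., Wu, F., Gao, J. 2026. A generative high quantile homogeneity test using Bahadur representation for heteroskedastic high quantile regression of tail dependent time series, arXiv:2605.10915.
\par}

\end{document}
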